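# Duet: Minimax Dynamic Regret for Streaming $k$-PCA in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers must follow a drifting principal subspace without storing a covariance matrix. For $S$ steps of $T$ updates with drift $\lambda$, Luo et al. state a dynamic regret bound of order $\sqrt{kd\cdot ST(k+\sqrt k\,S\lambda)}+kE_{\rm tot}$, where $E_{\rm tot}$ is the total noise. We give a tracker, Duet, whose expected regret is at most
$$(1+\varepsilon)\sqrt{ST\big(k+\sqrt{2k}\,(S-1)\lambda\big)}+2E_{\rm tot}$$
on every stream chosen independently of its random choices. Duet stores $O_\varepsilon(dk\log^2(dST))$ numbers. The regret contains neither the dimension nor a logarithm, and it is optimal up to a constant factor. For $N$ rounds and comparators of nuclear path length $L$, the bound is $(1+\varepsilon)\sqrt{N(k+L)}$. In this form its leading constant is asymptotically optimal, even among learners with unlimited memory.

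## 1 Introduction

Gradient-projection optimizers save memory by working in a $k$-dimensional subspace of $\mathbb R^d$. Luo et al. [1] observed that this subspace moves slowly during training, and their Ori optimizer tracks it with Oja-type updates [21]. Their main theorem compares Oja's rule with projectors that move by at most $\lambda$ in Frobenius norm after every $T$ updates. For i.i.d. samples with additive noise, it states
$$\mathbb E[R_S]\le 2\sqrt{kd\cdot ST\big(\tfrac k2+(S-1)\sqrt k\,\lambda\big)}+2kE_{\rm tot}.\tag{1}$$

The factor $\sqrt{kd}$ is costly in high dimension. Moreover, plain Oja cannot satisfy (1) from an arbitrary start, which [1] allows: started at $e_2$ on the constant stream $e_1$, it never moves. On general streams it has linear regret even from a random start [3]. A different tracker is needed.

Projected gradient ascent has optimal regret but stores $d^2$ numbers [4, 5]. The recent algorithm of Buzaglo et al. [2] stores $O(dk)$ numbers, but competes only with a fixed subspace and loses two logarithms. This leaves the following question.

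> *Can a tracker with near-linear memory follow a drifting subspace as well as a learner with unlimited memory?*

We show that it can. **Our contributions are the following.**

- We remove the factor $\sqrt{kd}$ from (1) with no logarithm in its place. We also reduce the noise term to $2E_{\rm tot}$ and drop the i.i.d. assumption (Theorem 1).
- We prove that both terms have optimal order. Under a path-length budget, we determine the asymptotic minimax constant, which Duet attains up to $1+\varepsilon$ (Theorem 2).
- We introduce a way to divide each sample between a deterministic sketch and an Oja iterate, so that Oja's logarithms are paid for in memory only.

## 2 Background and Related Work

**The Landscape: Online PCA.** Matrix multiplicative weights [6] and gradient ascent attain the static minimax rate $\sqrt{kN}$ [5]. Adaptive and dynamic guarantees are known for learners that store full matrices [4, 7, 8]. Earlier linear-memory guarantees assume a stochastic component [9, 10]. Buzaglo et al. [2] handle arbitrary oblivious streams with a random real step size, and leave the removal of logarithms from the regret open. For rank-one data we remove them, also under drift, at the price of a squared logarithm in memory.

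| Learner | Comparator | Noiseless regret bound | Memory |
|---|---|---|---|
| Gradient ascent [4, 5] | drifting | $\sqrt{N(k+L)}$ | $O(d^2)$ |
| Oja, as stated in [1] | drifting | at least $\sqrt{2kd}\sqrt{N(k+L)}$ | $O(dk)$ |
| Randomized Oja [2] | fixed | $O(\sqrt{kN\log(ed/k)\log N})$ | $O(dk)$ |
| **Duet** | drifting | $(1+\varepsilon)\sqrt{N(k+L)}$ | $O_\varepsilon(dk\log^2(dN))$ |

Here $N=ST$, and $\lambda$-drift corresponds to $L=\sqrt{2k}(S-1)\lambda$.

**The Mechanism: Sketches and Complex Steps.** Our deterministic component builds on rank-capped matrix gradient methods [11] and Frequent Directions [12]. Our Oja component uses Ori's noisy warm start [1], and a second-order correction of the gains in the spirit of [17].

Complex step sizes appear in the analysis of [2]. Complex interpolation for ordered matrix products comes from [13], and its half-disk form from [14]. To handle drift, we interpolate a family of norms as in [15], using matrix spectral factorization [16]. The block construction in Theorem 2(a) is standard [5, 18]. The sharp constant rests on results of Neveu and Pitman [19].

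## 3 Duet Tracker

### 3.1 The Need for Two Time Scales

We begin with the intuition. A sketch of rank $m$ can imitate gradient ascent, but it overlooks directions that carry less than about $1/m$ of the variance. Oja's rule finds such directions, but must amplify them from a tiny initial overlap. To do so in time, it needs a step size $\gamma$ that exceeds the optimal gradient step $\eta$ by a logarithm. This larger step is harmless on weak directions and expensive on strong ones.

Duet therefore runs both. The slow sketch proposes a matrix $0\preceq W\preceq I$ with $\operatorname{Tr}W\le k$. When the trace is nearly $k$, the sketch takes the whole sample. Otherwise most of the sample goes to the fast Oja iterate, after the cross terms between $W$ and $I-W$ are removed. The sketch absorbs those cross terms, essentially by rotating.

### 3.2 Subspace Tracking via a Slow Sketch and a Fast Oja Iterate

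Scalar functions act on Hermitian matrices through their eigenvalues, and $\mathrm{QR}$ returns an orthonormal basis. Given $\varepsilon\in(0,1]$, $\eta>0$ and the horizon $N$, set
$$\delta=\frac\varepsilon6,\qquad \ell=12\log(3dN),\qquad J=\frac{64\ell^2}{\delta^6},\qquad \beta=\frac1{dN},$$
$$\gamma=\frac{\ell\eta}\delta,\qquad \kappa=\delta J\eta,\qquad \mu=\frac1{kJ},\qquad m=\Big\lceil\frac3{\mu\delta}\Big\rceil .$$
Define a smoothed ramp $f$ by $f(0)=0$ and
$$f'(y)=\Big(\min\Big\{1,\ \frac{y-\delta}\delta,\ \frac{1+2\delta-y}\delta\Big\}\Big)_+ .$$
It equals $0$ for $y\le\delta$ and $1$ for $y\ge1+2\delta$.

**Algorithm 1 (Duet).** Set $Y_1=0$ and take any orthonormal $\widetilde Q_1\in\mathbb C^{d\times k}$. Draw $\theta\in(-\frac\pi2,\frac\pi2)$ once, with density $\frac2\pi\cos^2\theta$, and set $z=\frac\gamma2e^{i\theta}$. For $t=1,\dots,N$:

1. *Slow proposal.* Set
$$W_t=f(Y_t),\quad \overline W_t=I-W_t,\quad \sigma_t=1-\frac{\operatorname{Tr}W_t}k,\quad \alpha_t=\frac{\kappa}{\max\{\kappa,\sigma_t\}}.$$
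2. *Fast proposal.* Draw $\Gamma_t$ with independent standard complex Gaussian entries. Set $Q_t=\mathrm{QR}(\widetilde Q_t+\beta\Gamma_t)$ and $X_t=Q_tQ_t^*$.
3. *Output.* With $\operatorname{Re}$ taken entrywise, set
$$M_t=\alpha_tW_t+(1-\alpha_t)\operatorname{Re}\big(W_t^{1/2}X_tW_t^{1/2}+\overline W_t^{1/2}X_t\overline W_t^{1/2}\big).$$
Output a random real rank-$k$ projector $P^{(t)}$ whose conditional mean is $\succeq M_t$ (Appendix B).
4. *Split.* Observe $\hat x_t$ and set $a_t=\hat x_t/\max\{1,\|\hat x_t\|\}$. Put
$$u_t=\sqrt{1-\alpha_t}\;\overline W_t^{1/2}a_t,\qquad v_t=\sqrt{1-\alpha_t}\;W_t^{1/2}a_t,$$
$$B_t=(1-\gamma)u_tu_t^\top+(1+\gamma)v_tv_t^\top,\qquad G_t=a_ta_t^\top-B_t .$$
5. *Fast update.* Set $\widetilde Q_{t+1}=\mathrm{QR}(e^{zB_t}Q_t)$.
6. *Slow update.* Set $Z_t=Y_t+\eta G_t$. Let $\nu_t$ be the least $\nu\ge\eta\alpha_t\mu$ with $\operatorname{Tr}f(Z_t-\nu I)\le k$. Let $y_1\ge\dots\ge y_d$ be the eigenvalues of $Z_t-\nu_tI$. Form $Y_{t+1}$ by replacing each $y_i$ with $y_{\min\{i,m\}}$, clipped to $[0,1+2\delta]$.

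Each $Y_t$ is a multiple of the identity plus a matrix of rank less than $m$, and is stored in that form.

## 4 Dynamic Regret Analysis with Duet

Fix $1\le k<d$. At round $t\in[N]$ the learner outputs a rank-$k$ projector $P^{(t)}$. It then observes a noisy version $\hat x_t$ of a sample $x_t\in\mathbb R^d$ with $\|x_t\|\le1$. Samples and noise are arbitrary but fixed in advance. Random streams independent of the learner are covered by conditioning.

For rank-$k$ projectors $P_1,\dots,P_N$, the regret and the total noise are defined as in [1]:
$$R=\sum_{t=1}^N\langle P_t-P^{(t)},x_tx_t^\top\rangle,\qquad E_{\rm tot}=\sum_{t=1}^N\|\hat x_t\hat x_t^\top-x_tx_t^\top\|_2 .$$
The comparator's *path length* is $\sum_{t<N}\|P_{t+1}-P_t\|_*$, measured in nuclear norm.

A comparator has *$\lambda$-drift* if $N=ST$, it is constant on each of $S$ steps of $T$ rounds, and its values on consecutive steps differ by at most $\lambda$ in Frobenius norm. We then write $R_S$ for $R$. Each difference has rank at most $2k$, so the path length is at most $\sqrt{2k}(S-1)\lambda$.

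**Theorem 1 (Noisy Duet under drift).** *Algorithm 1 stores $O(\varepsilon^{-7}dk\log^2(dN))$ numbers. For every stream and every comparator of path length at most $L$,*
$$\mathbb E[R]\le(1+\varepsilon)\Big(\frac{\eta N}2+\frac{k+L}{2\eta}\Big)+2E_{\rm tot}.\tag{2}$$
*The choice $\eta=\sqrt{(k+L)/N}$ gives $(1+\varepsilon)\sqrt{N(k+L)}+2E_{\rm tot}$. In particular, under $\lambda$-drift,*
$$\mathbb E[R_S]\le(1+\varepsilon)\sqrt{ST\big(k+\sqrt{2k}\,(S-1)\lambda\big)}+2E_{\rm tot}.\tag{3}$$

For all parameters, the first term of (3) is smaller than that of (1) by a factor of at least $\sqrt{2kd}/(1+\varepsilon)$. The next result applies to learners with unlimited memory.

**Theorem 2 (Optimality).** *Let $d\ge2k$. The following hold for every learner.*

*(a) For $0\le\lambda\le\sqrt{2k}$, some noiseless stream and comparator with $\lambda$-drift give*
$$\mathbb E[R_S]\ge\tfrac1{30}\min\Big\{ST,\ \sqrt{ST\big(k+\sqrt{2k}(S-1)\lambda\big)}\Big\}.$$

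*(b) For each integer $0\le E\le N$, some stream with $E_{\rm tot}=E$ and some fixed comparator give $\mathbb E[R]\ge E/2$.*

*(c) As $k$, $L/k$ and $N/L$ tend to infinity, some noiseless stream and comparator of path length at most $L$ give $\mathbb E[R]\ge(1-o(1))\sqrt{NL}$.*

In the regime of (c), the minimax dynamic regret is therefore $(1+o(1))\sqrt{NL}$, and Duet attains it when $\varepsilon\to0$ arbitrarily slowly. Both theorems are proved in Appendix A.

## 5 Conclusion

Tracking a drifting subspace at the minimax rate requires only polylogarithmically more memory than storing the subspace. Duet achieves this with no eigengap, no distributional assumption and no condition on its initial basis. Appendix C lists what remains open.

## A Proofs

Write $D=k+L$, and let $\mathrm{KF}_j(A)$ be the sum of the $j$ largest eigenvalues of $A$. We drop the index $t$ within a round.

If $\kappa\ge1$, then $\alpha=1$, $B=0$ and $G=aa^\top$ in every round. If $\kappa<1$, then $\alpha\ge\kappa$, and the parameters satisfy
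$$\eta\le\gamma\le\delta\kappa/64\le\alpha/64.\tag{4}$$
Checking each piece of $f$ gives
$$0\le f'\le1,\qquad |f''|\le1/\delta\ \text{ a.e.},\qquad f(y)\le(y-\delta)_+,\qquad 4f(1-f)\le f'\le\sqrt{2f/\delta}.\tag{5}$$
A $c$-Lipschitz scalar function is also $c$-Lipschitz on symmetric matrices in Frobenius norm. Hence, if $\phi'$ is $c$-Lipschitz,
$$\big|\operatorname{Tr}\phi(Y+A)-\operatorname{Tr}\phi(Y)-\langle\phi'(Y),A\rangle\big|\le\tfrac c2\|A\|_F^2.\tag{6}$$

### A.1 The split and the rank cap

Set $q_t=a_t^\top W_t\overline W_ta_t\in[0,\frac14]$.

**Lemma 3 (Split identity).** *We have $\|G\|_F\le1$. In an eigenbasis of $Y$, $\frac12\alpha a_i^2\le G_{ii}\le\frac32\alpha a_i^2$. Moreover,*
$$\langle W,G\rangle+\gamma\|v\|^2=\alpha\,a^\top Wa+2\gamma(1-\alpha)q.\tag{7}$$

*Proof.* The case $\kappa\ge1$ is immediate. Otherwise, let $w_i$ be the eigenvalues of $W$. Then $G_{ij}=a_ia_j(1-(1-\alpha)c_{ij})$, where
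$$c_{ij}=(1+\gamma)\sqrt{w_iw_j}+(1-\gamma)\sqrt{(1-w_i)(1-w_j)} .$$
Since $c_{ij}\in[0,2]$, we get $\|G\|_F\le\|a\|^2\le1$. Since $|c_{ii}-1|\le\gamma\le\alpha/2$, we get the diagonal bounds.

Put $w=a^\top Wa$. Then (7) follows from $u^\top Wu=(1-\alpha)q$, $v^\top Wv=(1-\alpha)(w-q)$ and $\|v\|^2=(1-\alpha)w$. ∎

**Lemma 4 (The cap does not affect the proposal).** *For all $t$, $Y_t=b_tI+C_t$ with $0\le b_t\le\delta$, $C_t\succeq0$ and $\operatorname{rank}C_t<m$.*

*Consequently, the replacement in step 6 can only raise eigenvalues to values at most $\delta$, or lower them to $1+2\delta$. In particular, $W_{t+1}=f(Z_t-\nu_tI)$ and $\operatorname{Tr}W_{t+1}\le k$.*

*Proof.* If $m>d$, take $b_t=0$. Otherwise let $b_t$ be the $m$-th largest eigenvalue of $Y_t$, and put
$$\tau_t=\mathrm{KF}_m(Y_t)=mb_t+\operatorname{Tr}C_t.$$
We prove by induction that $\tau_t\le3/\mu$, which implies $b_t\le3/(\mu m)\le\delta$. Initially $\tau_1=0$.

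Assume the bound at time $t$. Then $W\preceq C$ by (5). We first show that
$$C+\eta G+2\eta^2uu^\top\succeq0.\tag{8}$$
This is clear if $\kappa\ge1$. Otherwise write $\sqrt{1-\alpha}\,a=u+e$. Then $ee^\top\preceq(I-\overline W^{1/2})^2\preceq W\preceq C$, and likewise $vv^\top\preceq C$. Also
$$G\succeq ue^\top+eu^\top-2vv^\top,\qquad \eta(ue^\top+eu^\top)\succeq-\tfrac12ee^\top-2\eta^2uu^\top .$$
So the matrix in (8) dominates $(\frac12-2\eta)C\succeq0$.

By Lemma 3 and (4), the matrix in (8) has trace at most $\operatorname{Tr}C+2\eta\alpha$. Hence $\mathrm{KF}_j(Z)\le\tau_t+2\eta\alpha$ for all $j\le m$.

Now let $j$ count the positive numbers among $y_1,\dots,y_m$. If $j\ge2/\mu$, then $\tau_{t+1}\le\mathrm{KF}_j(Z)-j\eta\alpha\mu\le\tau_t$. Otherwise $\tau_{t+1}\le j(1+2\delta)\le3/\mu$. ∎

### A.2 Potential drop for the slow sketch

The last term of (7) is the cost of the large step $\gamma$. The choice of $\alpha_t$ keeps its total small.

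**Lemma 5 (Variance control).** *If $\kappa<1$, then $\sigma_{t+1}\le\sigma_t+\eta$ for all $t$, and*
$$2\gamma\sum_t(1-\alpha_t)q_t\le\delta\eta N+\frac{\delta k}{2\eta}.$$

*Proof.* Put $\omega=\delta^2/(4\ell)$, so that $\eta/(2\delta\kappa)\le\omega$. By Lemma 3 and (5), $\langle f'(Y),G\rangle\ge2\alpha q$. Hence (6) gives
$$\operatorname{Tr}f(Z)\ge\operatorname{Tr}W+2\eta\alpha q-\frac{\eta^2}{2\delta}\ge\operatorname{Tr}W+\eta\alpha(2q-\omega).$$

Since $Z\preceq Y+\eta aa^\top$, at most $m$ eigenvalues of $Z$ exceed $\delta$, and $\operatorname{Tr}f(Z)\le k+\eta\le2k$. For every $\nu\ge0$, (5) and Cauchy–Schwarz therefore give
$$\mu\operatorname{Tr}f'(Z-\nu I)\le\mu\sqrt{\frac{4km}\delta}\le\frac{4\sqrt{k\mu}}\delta=2\omega,$$
where we used $m\le4/(\mu\delta)$. So subtracting $\eta\alpha\mu I$ from $Z$ lowers $\operatorname{Tr}f$ by at most $2\eta\alpha\omega$.

We have $\operatorname{Tr}W_{t+1}=\min\{k,\operatorname{Tr}f(Z-\eta\alpha\mu I)\}$. It follows that
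$$\sigma_{t+1}\le(\sigma_t-\Delta_t)_+,\qquad \Delta_t=\frac{\eta\alpha_t}k(2q_t-3\omega),\qquad|\Delta_t|\le\frac\eta k .$$
This proves the first claim.

Let $h(\sigma)=\frac12(\sigma-\kappa)_+^2$. This function is nondecreasing, has a 1-Lipschitz derivative, and satisfies $\alpha_th'(\sigma_t)=\kappa(1-\alpha_t)$. Thus
$$h(\sigma_{t+1})\le h(\sigma_t)-\frac{\eta\kappa}k(1-\alpha_t)(2q_t-3\omega)+\frac{\eta^2}{2k^2}.$$
Summing, with $0\le h(\sigma_t)\le\frac12$, gives
$$2\sum_t(1-\alpha_t)q_t\le3\omega N+\frac{\eta N}{2k\kappa}+\frac k{2\eta\kappa}\le4\omega N+\frac k{2\eta\kappa}.$$
Multiply by $\gamma$, and use $4\omega\gamma=\delta\eta$ and $\gamma\le\delta\kappa$. ∎

**Lemma 6 (Slow regret).**
$$\sum_t\langle P_t-W_t,G_t\rangle\le(1+4\delta)\frac{\eta N}2+(1+3\delta)\frac D{2\eta}.$$

*Proof.* Let $F(y)=\int_0^yf$ and $\Phi(Y,P)=\operatorname{Tr}F(Y)-\langle P,Y\rangle$.

*Within a round.* By (6) and Lemma 3,
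$$\Phi(Z_t,P_t)\le\Phi(Y_t,P_t)-\eta\langle P_t-W_t,G_t\rangle+\eta^2/2.$$

By convexity of $F$ and Lemma 4, subtracting $\nu_tI$ increases $\Phi$ by at most $\nu_t(k-\operatorname{Tr}W_{t+1})=\nu_tk\sigma_{t+1}$. This vanishes unless $\nu_t=\eta\alpha_t\mu$. Also $\alpha_t\sigma_{t+1}\le2\kappa$: this is trivial if $\kappa\ge1$, and otherwise follows from Lemma 5 and $\alpha_t\sigma_t\le\kappa$. So the increase is at most $2\eta\mu k\kappa=2\delta\eta^2$.

The replacement in step 6 does not increase $\Phi$. Indeed, $0\preceq P_t\preceq I$, and eigenvalues are raised only where $F'=0$ and lowered only where $F'=1$.

*Across rounds.* Since $P_t-P_{t+1}$ is traceless and $0\preceq Y_{t+1}\preceq(1+2\delta)I$, changing the comparator increases $\Phi$ by at most $\frac{1+2\delta}2\|P_{t+1}-P_t\|_*$.

Finally, $\Phi(Y_1,P_1)=0$, and for every $Y$ and $P$,
$$-\Phi(Y,P)\le\langle P,Y-F(Y)\rangle\le k\int_0^\infty(1-f)=\frac{(1+3\delta)k}2 .$$
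Telescoping and dividing by $\eta$ proves the lemma. ∎

### A.3 Dynamic regret of the fast iterate

The sketch is deterministic, so the matrices $B_t$ do not depend on $z$ or on the $\Gamma_t$. We build well-conditioned norms adapted to the products of the $e^{zB_t}$, and then interpolate them toward $z=0$.

Set $K=(3dN)^2$. For $\widetilde H\succ0$ with eigenvalues $h_1\ge\dots\ge h_d$, let $\hat h_i$ be $h_i/h_k$ clipped to $[K^{-2},K^2]$. Let $\operatorname{cl}(\widetilde H)$ have the same eigenvectors as $\widetilde H$ and the eigenvalues $\hat h_i$. Put
$$g(\widetilde H)=\sum_{i\le k}\log(h_i/\hat h_i),\qquad \varphi_H(Q)=\log\det(Q^*HQ).$$

**Lemma 7 (The warm start pays for clipping).** *Fix an orthonormal $\widetilde Q$ and $\widetilde H\succ0$. Let $H=\operatorname{cl}(\widetilde H)$ and $Q=\mathrm{QR}(\widetilde Q+\beta\Gamma)$. Then*
$$\mathbb E\,\varphi_{\widetilde H}(Q)\ge\varphi_H(\widetilde Q)+g(\widetilde H)-2k/N .$$

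*Proof.* Put $A=\widetilde Q+\beta\Gamma$, so that $\varphi_{\widetilde H}(Q)=\varphi_{\widetilde H}(A)-\varphi_I(A)$. By concavity of $\log\det$,
$$\mathbb E\,\varphi_I(A)\le k\log(1+\beta^2d)\le k/N.$$
The function $w\mapsto\varphi_H(\widetilde Q+w\Gamma)=2\log\|\wedge^k(H^{1/2}(\widetilde Q+w\Gamma))\|$ is subharmonic on $\mathbb C$. The law of $\Gamma$ is invariant under multiplication by a phase, so $\mathbb E\,\varphi_H(A)\ge\varphi_H(\widetilde Q)$. It remains to show that
$$\mathbb E\,\big|\varphi_{\widetilde H}(A)-\varphi_H(A)-g(\widetilde H)\big|\le k/N.\tag{9}$$

Work in an eigenbasis of $\widetilde H$. Split $A$ into its first $k$ rows $A_1$ and its remaining rows $A_2$. These blocks are independent, and $A_1$ is almost surely invertible. We have
$$\varphi_{\widetilde H}(A)=\log|\det A_1|^2+\sum_{i\le k}\log h_i+\log\det(I+\widetilde V^*\widetilde V),$$
where $\widetilde V_{ji}=(A_2A_1^{-1})_{ji}\sqrt{h_j/h_i}$ for $i\le k<j$. The same formula holds for $H$, with $\hat h$ in place of $h$ and a corresponding matrix $V$.

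The number $\sqrt{h_j/h_i}$ is the product of $\sqrt{h_j/h_k}$ and $\sqrt{h_k/h_i}$. Both factors lie in $(0,1]$, and clipping moves each by at most $1/K$. Thus $\|V-\widetilde V\|_F\le2\|A_2\|_F\|A_1^{-1}\|_2/K$. Since $\log(1+s^2)$ is 1-Lipschitz, the map $V\mapsto\log\det(I+V^*V)$ is $\sqrt k$-Lipschitz in Frobenius norm.

Each row of $A_1^{-1}$ has norm $1/\varrho$, where $\varrho$ is the distance from the corresponding column of $A_1$ to the span of the other columns. Conditioning on those columns gives $\Pr(\varrho\le s)\le s^2/\beta^2$, so $\mathbb E[1/\varrho]\le2/\beta$. Hence $\mathbb E\|A_1^{-1}\|_2\le2k/\beta$. Also $\mathbb E\|A_2\|_F\le\sqrt{2k}$. The left side of (9) is therefore at most $4\sqrt2\,k^2/(\beta K)\le k/N$. ∎

Let $r=\gamma/2$. For $z$ on the arc $\{|z|=r,\ \operatorname{Re}z\ge0\}$, define backwards in time
$$H_{N+1}=I,\qquad \widetilde H_t=e^{\bar zB_t}H_{t+1}e^{zB_t},\qquad H_t=\operatorname{cl}(\widetilde H_t),\qquad g_t(z)=g(\widetilde H_t).$$
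These are deterministic continuous functions of $z$, used only in the analysis.

**Lemma 8 (Interpolation).** *There are Hermitian matrices $\Theta_1,\dots,\Theta_{N+1}$, with $\Theta_{N+1}=0$ and $\|\Theta_t\|_2\le\frac{4\log K}{\pi r}$, such that*
$$\mathrm{KF}_k(B_t+\Theta_{t+1}-\Theta_t)\le\mathbb E\,\frac{g_t(z)}{2\operatorname{Re}z}\qquad(t\in[N]).$$

*Proof.* We use the Wiener–Masani theorem [16] in the following form. Suppose a measurable Hermitian matrix function $H$ on the unit circle satisfies $cI\preceq H\preceq c'I$ with $c>0$. Then $H=\Lambda^*\Lambda$ almost everywhere on the circle, where $\Lambda$ and $\Lambda^{-1}$ are bounded and holomorphic in the disk.

Transfer this by a conformal map to the half-disk $\{|z|<r,\ \operatorname{Re}z>0\}$. We obtain $\Lambda_t$ with $\Lambda_t^*\Lambda_t=H_t$ on the arc and $\Lambda_t^*\Lambda_t=I$ on the diameter. Take $\Lambda_{N+1}=I$, and put
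$$\Xi_t(z)=\Lambda_{t+1}(z)\,e^{zB_t}\,\Lambda_t(z)^{-1}.$$

On the diameter, $\Xi_t$ is unitary. On the arc, $\Xi_t^*\Xi_t$ is similar to $H_t^{-1}\widetilde H_t$, whose eigenvalues are $h_i/\hat h_i$. These are at least $h_k$ for $i\le k$ and at most $h_k$ for $i>k$. So $2\log\|\wedge^k\Xi_t\|_2$ equals $g_t$ on the arc and $0$ on the diameter.

By odd reflection, harmonic measure from a point $s\in(0,r)$ has the following density on the arc:
$$p_s(\theta)=\frac{r^2-s^2}{2\pi}\Big(\frac1{|re^{i\theta}-s|^2}-\frac1{|re^{i\theta}+s|^2}\Big)=\frac{2s\cos\theta}{\pi r}+O(s^2).$$
The logarithm of the norm of a bounded holomorphic matrix function is at most the harmonic extension of its boundary values. Therefore
$$\log\|\wedge^k\Xi_t(s)\|_2\le\frac12\int g_t\,p_s\,d\theta=s\,\mathbb E\frac{g_t(z)}{2\operatorname{Re}z}+O(s^2),\tag{10}$$
$$\log\|\Lambda_t(s)^{\pm1}\|_2\le\log K\int p_s\,d\theta=\frac{4s\log K}{\pi r}+O(s^2).$$

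Write the polar decomposition as $\Lambda_t(s)=U_t(s)e^{s\Theta_t(s)}$. The last bound gives $\|\Theta_t(s)\|_2\le\frac{4\log K}{\pi r}+O(s)$. Up to unitary factors on the left and right, $\Xi_t(s)$ equals
$$I+s\big(B_t+\Theta_{t+1}(s)-\Theta_t(s)\big)+O(s^2).$$
So the left side of (10) is $s\,\mathrm{KF}_k(B_t+\Theta_{t+1}(s)-\Theta_t(s))+O(s^2)$. Divide by $s$, and let $s\to0$ along a sequence on which all the $\Theta_t(s)$ converge. ∎

**Lemma 9 (Fast regret).** *If $\kappa<1$, then*
$$\sum_t\langle P_t,B_t\rangle\le\mathbb E\sum_t\big(\|X_tu_t\|^2+\|X_tv_t\|^2+\gamma\|v_t\|^2\big)+\frac{\delta D}\eta .$$

*Proof.* Let $\psi_t(s)=\log\det(Q_t^*e^{sB_t}Q_t)$.

*Volume growth dominates the comparator.* The fast update gives
$$\varphi_{\widetilde H_t}(Q_t)=\psi_t(2\operatorname{Re}z)+\varphi_{H_{t+1}}(\widetilde Q_{t+1}).$$
Apply Lemma 7 conditionally on $z$ and the past, and telescope. Since $\varphi_{H_1}(\widetilde Q_1)\ge-2k\log K$ and $\varphi_I(\widetilde Q_{N+1})=0$,
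$$\sum_tg_t(z)\le\mathbb E\Big[\sum_t\psi_t(2\operatorname{Re}z)\,\Big|\,z\Big]+2k(\log K+1).$$
Next, $\langle P_t,A\rangle\le\mathrm{KF}_k(A)$ for every Hermitian $A$. Lemma 8 and summation by parts give
$$\sum_t\langle P_t,B_t\rangle\le\mathbb E\sum_t\frac{g_t(z)}{2\operatorname{Re}z}+\langle P_1,\Theta_1\rangle+\sum_{t<N}\langle P_{t+1}-P_t,\Theta_{t+1}\rangle .$$
The last two terms total at most $4D\log K/(\pi r)$. Also $\mathbb E[1/\operatorname{Re}z]=4/(\pi r)$. Hence
$$\sum_t\langle P_t,B_t\rangle-\mathbb E\sum_t\frac{\psi_t(2\operatorname{Re}z)}{2\operatorname{Re}z}\le\frac{8(2\log K+1)D}{\pi\gamma}\le\frac{\ell D}\gamma=\frac{\delta D}\eta.\tag{11}$$

*Captured variance dominates volume growth.* Fix $t$, and let $X(s)$ be the projector onto the range of $e^{sB/2}Q$. Then
$$\psi'=\operatorname{Tr}(XB),\qquad X'=\tfrac12\big((I-X)BX+XB(I-X)\big).$$
Write $B$ in blocks with respect to the range and the kernel of $X(s)$. Differentiating, and using $0\preceq B\preceq(1+\gamma)I$, gives
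$$\psi''=\|B_{21}\|_F^2,\qquad \psi'''=\operatorname{Tr}(B_{12}B_{22}B_{21})-\operatorname{Tr}(B_{21}B_{11}B_{12})\le(1+\gamma)\psi''.$$

At $s=0$, put $\chi=\|Xu\|^2+\|(I-X)v\|^2$. Then
$$\psi'(0)=\|Xu\|^2+\|Xv\|^2+\gamma\|v\|^2-\gamma\chi,$$
$$\psi''(0)\le(1+\gamma)^2\big(\|u\|\|Xu\|+\|v\|\|(I-X)v\|\big)^2\le(1+\gamma)^2\chi,$$
where the last step uses $\|u\|^2+\|v\|^2\le1$.

By (4), $e^{\gamma(1+\gamma)}(1+\gamma)^2\le2$, so $\psi''\le2\chi$ on $[0,\gamma]$. As $\psi(0)=0$, for $0<s\le\gamma$ we obtain
$$\psi(s)/s\le\psi'(0)+\gamma\chi=\|Xu\|^2+\|Xv\|^2+\gamma\|v\|^2 .$$
Insert this into (11) with $s=2\operatorname{Re}z$. ∎

### A.4 Proof of Theorem 1

**Regret on the observed stream.** If $\kappa\ge1$, then $M_t=W_t$ and $G_t=a_ta_t^\top$, so Lemma 6 gives (12) below. Suppose $\kappa<1$. By construction,
$$a_t^\top M_ta_t=\alpha_t\,a_t^\top W_ta_t+\|X_tu_t\|^2+\|X_tv_t\|^2 .$$
Add Lemmas 6 and 9, and use $G_t+B_t=a_ta_t^\top$ together with (7):
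$$\mathbb E\sum_t\langle P_t-M_t,a_ta_t^\top\rangle\le(1+4\delta)\frac{\eta N}2+(1+5\delta)\frac D{2\eta}+2\gamma\sum_t(1-\alpha_t)q_t .$$
Now apply Lemma 5, and recall that the conditional mean of $P^{(t)}$ dominates $M_t$:
$$\mathbb E\sum_t\langle P_t-P^{(t)},a_ta_t^\top\rangle\le(1+6\delta)\Big(\frac{\eta N}2+\frac D{2\eta}\Big).\tag{12}$$

**Removing the noise.** For vectors $w$ and $x$ at angle $\phi$,
$$\|ww^\top-xx^\top\|_*^2=(\|w\|^2-\|x\|^2)^2+4\|w\|^2\|x\|^2\sin^2\phi .$$
This increases with $\|w\|$ when $\|w\|\ge1\ge\|x\|$. The matrix has rank at most two, so
$$\|a_ta_t^\top-x_tx_t^\top\|_*\le\|\hat x_t\hat x_t^\top-x_tx_t^\top\|_*\le2\|\hat x_t\hat x_t^\top-x_tx_t^\top\|_2 .$$
Since $\|P_t-P^{(t)}\|_2\le1$, replacing $a_t$ by $x_t$ in (12) costs at most $2E_{\rm tot}$.

**Conclusion.** As $6\delta=\varepsilon$, this proves (2). Taking $L=\sqrt{2k}(S-1)\lambda$ and $\eta=\sqrt{D/N}$ gives (3). Appendix B verifies the memory bound. ∎

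### A.5 Proof of Theorem 2

In each part we construct a random stream and comparator. Averaging then yields a fixed pair. When a sample is uniform on $e_1,\dots,e_{2k}$ and independent of earlier observations, every learner captures at most $\frac12$ in expectation.

**Part (a).** Draw the samples independently from this uniform law. Let $b=\min\{S,\lceil\frac\pi2\sqrt{2k}/\lambda\rceil\}$, with $b=S$ if $\lambda=0$. Group the steps into blocks of $b$. There are at least $S/(3b)$ complete odd-numbered blocks.

In each such block, the comparator takes the more frequent vector from each pair $\{e_{2i-1},e_{2i}\}$. Between two such blocks it rotates within these $k$ planes by at most $\pi/(2b)$ per step, which respects the drift bound. After the last one it stays fixed. Outside these blocks it is independent of the current sample and captures $\frac12$ in expectation.

Let $\Delta$ be the difference of the counts of one pair in one block, and put $v=bT/k$. Then $\mathbb E\Delta^2=v$ and $\mathbb E\Delta^4\le v+3v^2$. Hölder's inequality gives
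$$\mathbb E|\Delta|\ge\frac v{\sqrt{1+3v}}\ge\tfrac12\min\{v,\sqrt v\}.$$
Each complete odd block contributes regret at least $\frac k2\mathbb E|\Delta|$. The total is therefore at least $\frac1{12}\min\{N,\sqrt{NkS/b}\}$.

Finally, $kS/b\ge\max\{k,\sqrt{2k}S\lambda/(2+\pi)\}$. Hence $k+\sqrt{2k}S\lambda\le(3+\pi)kS/b\le(5/2)^2kS/b$, which gives the claim.

**Part (b).** Choose $i$ uniformly from $[2k]$. Let $x_t=e_i$ for $t\le E$ and $x_t=0$ afterwards, with $\hat x_t=0$ throughout. A fixed comparator containing $e_i$ captures $E$. The learner captures at most $E/2$ in expectation.

**Part (c).** Let $b$ be a two-sided standard Brownian motion. A time $s$ is a *1-minimum* if it minimizes $b$ on an interval at both of whose endpoints $b\ge b(s)+1$. Define *1-maxima* symmetrically. Neveu and Pitman [19] show that these extrema alternate and form a stationary renewal process with mean spacing $1$. They also show that the absolute height differences between consecutive extrema are i.i.d. with mean $2$.

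*One coordinate.* Let $\xi(s)=1$ from each 1-minimum to the next 1-maximum, and $\xi(s)=0$ elsewhere. By symmetry $\mathbb E\,\xi(s)=\frac12$. The number of changes of $\xi$ on $[0,U]$, divided by $U$, tends to $1$ in mean. Ascents occur at rate $\frac12$ and have mean height $2$, so stationarity gives $\mathbb E\int_0^1\xi\,db=1$. Here the integral is a finite sum of increments.

The left Riemann sums converge to this integral almost surely. They are bounded by the integrable variable $2(1+\#\text{changes in }[0,1])\max_{[0,1]}|b|$. So, given $\epsilon\in(0,1)$, we can fix an integer $p$ with
$$p\,\mathbb E[\xi(0)\,b(1/p)]\ge1-\epsilon.$$

*The stream.* Put
$$n=2k,\qquad U=\lfloor(1-\epsilon)L/n\rfloor,\qquad M=pU,\qquad \Lambda=\frac{(1-\epsilon)N}{nM}.$$
Then $n$, $U$ and $\Lambda$ tend to infinity. Take independent copies $(b_i,\xi_i)$ for $i\in[n]$. For $j\in[M]$ set
$$\xi_{ij}=\xi_i\big(\tfrac{j-1}p\big),\qquad g_{ij}=\sqrt p\,\Big(b_i\big(\tfrac jp\big)-b_i\big(\tfrac{j-1}p\big)\Big).$$
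Let $c_{ij}$ be the $\mathrm{Poisson}(\Lambda)$ quantile transform of the standard normal variable $g_{ij}$. The $c_{ij}$ are independent. By the central limit theorem and equality of second moments, $(c_{ij}-\Lambda)/\sqrt\Lambda-g_{ij}\to0$ in mean square.

The stream consists of $M$ cells. Cell $j$ contains $c_{ij}$ copies of $e_i$ for each $i$, in uniformly random order. Given the cell sizes, the samples are independent and uniform. The learner therefore captures at most $kM\Lambda$ in expectation.

*The comparator.* In cell $j$, change $r_j=|\sum_i\xi_{ij}-k|$ of the indicators so that exactly $k$ equal one. Call the result $\xi'_{ij}$, and project onto the selected coordinates. The comparator captures $kM\Lambda+Z$, where $Z=\sum_{ij}\xi'_{ij}(c_{ij}-\Lambda)$.

Since $\mathbb E\,r_j\le\sqrt n$, Cauchy–Schwarz shows that the changes cost at most $n^{1/4}\sqrt{n\Lambda}$ per cell in expectation. Hence
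$$\mathbb EZ\ge nM\sqrt\Lambda\Big(\frac{1-\epsilon}{\sqrt p}-o(1)\Big)=\big((1-\epsilon)^2-o(1)\big)\sqrt{NL}.$$

*The budgets.* The path length is at most the total number of changes of the $\xi_i$ on $[0,U]$, plus $2\sum_jr_j$. This is $(1+o(1))nU$ in probability, so it exceeds $L$ with probability $o(1)$.

On that event, use a fixed coordinate projector instead. This alters $Z$ by at most $\sum_{ij}|c_{ij}-\Lambda|$, whose root mean square is at most $nM\sqrt\Lambda\le\sqrt{pNL}$. The expected loss is thus $o(\sqrt{NL})$.

Finally, truncate the stream to $N$ samples, or pad it with zeros. Its original length is $\mathrm{Poisson}((1-\epsilon)N)$, so at most $\sqrt N$ samples are lost in expectation. Letting $\epsilon\to0$ completes the proof. ∎

## B Duet Algorithm Details

**Rounding.** By Lemma 4, $0\preceq M_t\preceq I$ and $\operatorname{Tr}M_t\le k$. We use systematic sampling [20]. Lay the eigenvalues of $M_t$ out as consecutive half-open intervals in $[0,k)$. Draw $\zeta$ uniformly from $[0,1)$, and select the eigenvectors whose intervals meet $\zeta+\mathbb Z$.

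At most $k$ eigenvectors are selected, each with probability equal to its eigenvalue. Extend them to $k$ orthonormal vectors. The resulting projector has mean $\succeq M_t$.

**Complexity.** The state consists of $z$, $\widetilde Q_t$, the scalar $b_t$ and the nonzero eigenpairs of $C_t$. Every $d\times d$ matrix in Algorithm 1 is a multiple of the identity plus a matrix of rank $O(m)$, available in factored form. The shift $\nu_t$ solves a piecewise quadratic scalar equation.

A round therefore takes $O(dm^2)$ arithmetic operations and a constant number of eigendecompositions of size $O(m)$. The memory is $O(dm)=O(\varepsilon^{-7}dk\log^2(dN))$.

## C Limitations

**Adaptive streams.** Theorem 1 holds in expectation and in exact arithmetic, for samples and noise that do not react to the learner's random choices. It does not model the effect of a projector on later gradients during training.

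**Memory and tuning.** We have not optimized the constants in $m$, which are large. We do not know whether (3) is attainable with $O(dk)$ memory. As in [1], the tuned step size uses a bound on the drift.

**The leading constant.** The constant is proved sharp under a path-length budget in the regime of Theorem 2(c). Under $\lambda$-drift, optimality is proved only up to an absolute factor.
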